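# Beyond the AL Method: Largest Proportional Assignments for Any Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ indivisible objects to $n$ agents who rank the objects, possibly with ties. For two agents, the GAL method of Aziz (2016) finds in $O(m^2)$ time a maximal envy-free assignment that is locally Pareto optimal, complete whenever possible, and not Pareto dominated by any envy-free assignment. With two agents, envy-freeness is the same as stochastic dominance proportionality with respect to the allocated objects. For this notion of proportionality, we obtain all the guarantees of GAL for $n$ agents in time $m^{O(n^2)}$, while also allocating as many objects as possible. Polynomial-time algorithms for the last objective were previously known for at most three agents. For two agents, we reduce the running time to $O(m)$. Finally, under the Exponential Time Hypothesis, no algorithm maximizes the number of allocated objects in time $f(n)\,m^{o(n^2/\log n)}$.

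## 1 Introduction

In the assignment problem, agents $N=\{1,\dots,n\}$ report ordinal preferences over a set $O$ of $m$ indivisible objects, which are to be shared without money. A fair division of all the objects need not exist. One remedy is to set some objects aside and divide the others fairly. We then want to set aside few objects and to use the rest efficiently.

The AL method of Brams, Kilgour and Klamler (2014) does this for two agents with strict preferences. Aziz (2016) extended it to weak preferences. His algorithm GAL takes $O(m^2)$ time and returns a maximal envy-free and locally Pareto optimal assignment. The outcome is complete if some complete assignment is envy-free, and no envy-free assignment Pareto dominates it. He left open the extension to a constant number of agents and to weaker fairness notions.

The fairness condition of GAL has two equivalent readings. One says that each agent prefers her bundle to the other's, in the sense of stochastic dominance (SD). The other says that she prefers it, in the same sense, to an equal share of everything allocated. We call the second condition *proportionality*. For three or more agents it is weaker than envy-freeness. Under the first reading, the guarantees of GAL cannot be met in polynomial time even for three agents unless P = NP (Aziz, Schlotter and Walsh 2016, 2024). We show that under the second reading they can be met, and strengthened, for every fixed number of agents.

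**Theorem 1.** *For $n\ge2$ agents with weak preferences, one can compute in time $m^{O(n^2)}$ a proportional assignment $p$ with the following properties.*

1. *No proportional assignment allocates more objects. In particular, $p$ is maximal, and it is complete if a complete proportional assignment exists.*
2. *The assignment $p$ is locally Pareto optimal.*
3. *No proportional assignment Pareto dominates $p$.*

*For $n=2$, where proportionality is envy-freeness, such an assignment can be computed in time $O(m)$.*

The quadratic exponent is close to necessary for the first property. Theorem 2 shows that, under the Exponential Time Hypothesis (ETH), it cannot be lowered to $o(n^2/\log n)$, even for strict preferences.

## 2 Related work

Bouveret, Endriss and Lang (2010) studied SD envy-freeness under the name necessary envy-freeness. Aziz, Gaspers, Mackenzie and Walsh (2015) used matchings to decide in polynomial time whether a *complete* SD proportional assignment exists. Aziz, Schlotter and Walsh (2016, 2024) proved that the corresponding question for envy-freeness is NP-complete for three agents with strict preferences. Their 2016 paper also finds a largest envy-free assignment in polynomial time for two agents with strict preferences. Choi (2026) verifies envy-freeness of a given assignment in $O(nm)$ time.

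The closest work is that of Dorn, de Haan and Schlotter (2021). Their problem *Proportionality by Item Deletion* asks for a largest proportional assignment under strict preferences. They solve it in polynomial time for three agents. For unboundedly many agents, they show that it is NP-hard, and W[3]-hard in the number of deleted objects. To our knowledge, the problem was open for every fixed $n\ge4$, and for three agents with ties. Theorem 1 settles these cases and adds the two efficiency guarantees.

We take from Dorn et al. the idea of dynamic programming over prefixes of the preference lists, along with their observation, made for three agents, that the prefixes in an obstruction nearly coincide. The new ingredients are an augmentation lemma and the resulting description of every largest solution (Lemmas 3 and 4). Our two-agent algorithm uses the rounds of AL and the tie-breaking rule of GAL.

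## 3 Preliminaries

Each agent $i$ has a weak order $\succsim_i$ on $O$, given as a list of equivalence classes. An *upper set* of $i$ is a set $T\subseteq O$ such that $o\in T$ and $o'\succsim_i o$ imply $o'\in T$. Her upper sets form a chain from $\emptyset$ to $O$ with at most $m+1$ members. When $n=2$, the agent other than $i$ is denoted by $-i$.

**Definition 1 (Assignment).** An *assignment* $p$ consists of disjoint sets $p(1),\dots,p(n)\subseteq O$. Write $S(p)=\bigcup_i p(i)$. The *size* of $p$ is $|S(p)|$, and $p$ is *complete* if $S(p)=O$.

**Definition 2 (Efficiency).** Write $X\succsim_i^{SD}Y$ if $|X\cap T|\ge|Y\cap T|$ for every upper set $T$ of $i$. An assignment $q$ *weakly dominates* $p$ if $q(i)\succsim_i^{SD}p(i)$ for all $i$. It *Pareto dominates* $p$ if, moreover, $p$ does not weakly dominate $q$. The assignment $p$ is *locally Pareto optimal* (LPO) if no $q$ with $S(q)=S(p)$ Pareto dominates it.

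**Definition 3 (Fairness).** An assignment $p$ is *envy-free* (EF) if $p(i)\succsim_i^{SD}p(j)$ for all $i,j$. It is *proportional* if
$$n\,|p(i)\cap T|\ \ge\ |S(p)\cap T|\qquad\text{for every agent $i$ and upper set $T$ of $i$.}\tag{1}$$
A proportional assignment is *maximal* if no other proportional assignment arises by adding objects to its bundles. A set $S$ is *feasible* if $S=S(p)$ for some proportional $p$.

**Lemma 1.** *For two agents, EF and proportionality coincide. For any $n$, a proportional assignment that no proportional assignment Pareto dominates is LPO.*

*Proof.* For $n=2$, inequality (1) reads $|p(i)\cap T|\ge|p(-i)\cap T|$. For the second claim, if $q$ Pareto dominates a proportional $p$ and $S(q)=S(p)$, then $q$ also satisfies (1). ∎

A *cut* is a tuple $U=(U_1,\dots,U_n)$ in which $U_i$ is an upper set of $i$. Put
$$\overline U=\bigcup_iU_i,\qquad \underline U=\bigcap_iU_i,\qquad \partial U=\overline U\setminus\underline U.$$
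We write $U<U'$ if $U\ne U'$ and $U_i\subseteq U_i'$ for all $i$. The least and greatest cuts are $\bot=(\emptyset,\dots,\emptyset)$ and $\top=(O,\dots,O)$.

The next lemma is Hall's condition for the matching formulation of Aziz et al. (2015) and Dorn et al. (2021).

**Lemma 2.** *A set $S$ is feasible if and only if every cut $U$ satisfies*
$$|S\cap\overline U|\ \ge\ \sum_i\left\lceil |S\cap U_i|/n\right\rceil.\tag{2}$$

*Proof.* Necessity follows from (1), because the sets $p(i)\cap U_i$ are disjoint subsets of $S\cap\overline U$.

For sufficiency, create slots $(i,k)$ for $i\in N$ and $1\le k\le\lceil|S|/n\rceil$. Let $T_{i,k}$ be the smallest upper set of $i$ with more than $(k-1)n$ objects of $S$. Join $(i,k)$ to the objects of $S\cap T_{i,k}$. Given a set $Z$ of slots, let $k_i$ be the largest index of a slot of $i$ in $Z$ and put $U_i=T_{i,k_i}$. If $i$ has no slot in $Z$, put $k_i=0$ and $U_i=\emptyset$. The neighbourhood of $Z$ is $S\cap\overline U$, and
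$$|Z|\le\sum_ik_i\le\sum_i\lceil|S\cap U_i|/n\rceil\le|S\cap\overline U|.$$
By Hall's theorem, some matching covers all slots. There are at least $|S|$ slots, so it covers $S$. For any upper set $T$ of $i$, her first $\lceil|S\cap T|/n\rceil$ slots are matched into $T$. This gives (1). ∎

## 4 MPA: Maximum Proportional Assignment

We first describe the algorithm informally. It moves through a chain of cuts from $\bot$ to $\top$. On reaching a cut $U$, it has decided what happens to every object of $\overline U$. The objects of $\underline U$ lie in every upper set that remains to be checked, so only their number in each bundle matters. The allocated objects of $\partial U$ must be remembered individually. We will show that $O(n^2)$ such objects suffice, and that the set allocated between two consecutive cuts has a short description.

We assume $m\ge n$, since otherwise only the empty assignment is proportional. Put
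$$c=n(n-2).$$
Let $\mathcal F$ be the family of all $A\subseteq O$ for which there are cuts $P,Q$ with
$$|A\mathbin{\triangle}(\underline Q\setminus\overline P)|\le5c+n.$$

**Weights.** Let $w_i(o)$ be $m^2$ plus the number of upper sets of $i$ that contain $o$. The weight of an assignment is
$$w(p)=\sum_i\sum_{o\in p(i)}w_i(o)=m^2|S(p)|+\sum_i\ \sum_{T\text{ upper set of }i}|p(i)\cap T|.\tag{3}$$
The last double sum lies between $|S(p)|$ and $m^2$. Hence an assignment of larger size has larger weight.

**States.** A *state* $\sigma=(U,(a_i),(R_i))$ consists of a cut $U$, integers $a_1,\dots,a_n\in\{0,\dots,m\}$, and disjoint sets $R_1,\dots,R_n\subseteq\partial U$ whose union $R$ has at most $c$ objects. It is *the state of $p$ at $U$* if $a_i=|p(i)\cap\overline U|$ and $R_i=p(i)\cap\partial U$ for all $i$. The *initial state* has cut $\bot$ and all $a_i=0$. A *final state* is any state with cut $\top$.

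**Steps.** Let $\sigma=(U,(a_i),(R_i))$ and $\sigma'=(U',(a_i'),(R_i'))$ be states with $U<U'$. A *step* from $\sigma$ to $\sigma'$ is an assignment $(A_1,\dots,A_n)$ whose union $A$ is a subset of $\overline{U'}\setminus\overline U$ and a member of $\mathcal F$, such that for every $i$:

- **(a)** $|A_i|=a_i'-a_i$;
- **(b)** $(R_i\cup A_i)\setminus\underline{U'}=R_i'$;
- **(c)** every upper set $T$ of $i$ with $U_i\subseteq T\subseteq U_i'$ satisfies
$$n\bigl(a_i-|R_i\setminus T|+|A_i\cap T|\bigr)\ \ge\ \sum_ja_j-|R\setminus T|+|A\cap T|.$$

To interpret (c), suppose that $\sigma$ is the state of $p$ at $U$ and that $A_j=p(j)\cap(\overline{U'}\setminus\overline U)$ for all $j$. Since $\underline U\subseteq T\subseteq\overline{U'}$, we have
$$|p(j)\cap T|=a_j-|R_j\setminus T|+|A_j\cap T|\qquad\text{for all }j.\tag{4}$$
Thus (c) is inequality (1) for $i$ and $T$.

> **Algorithm 1 (MPA)**
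>
> 1. List all states and all members of $\mathcal F$.
> 2. For each pair $\sigma,\sigma'$ that admits a step, draw an arc from $\sigma$ to $\sigma'$ and label it with a step of maximum weight.
> 3. Find a path of maximum total weight from the initial state to a final state.
> 4. Give each agent $i$ the union of her sets $A_i$ along the path.

**Example 1.** Consider three agents with preferences
$$\begin{aligned}
\succsim_1&:\ o_1,\ \{o_2,o_3\},\ o_4,\ o_5,\ \{o_6,o_7\}\\
\succsim_2&:\ o_2,\ \{o_1,o_3\},\ o_4,\ \{o_5,o_6\},\ o_7\\
\succsim_3&:\ o_3,\ o_5,\ \{o_6,o_7\},\ \{o_1,o_2,o_4\}.
\end{aligned}$$
No feasible set contains all of $o_1,\dots,o_4$. Otherwise (2) would read $4\ge2+2+1$ for the cut $(\{o_1,\dots,o_4\},\{o_1,\dots,o_4\},\{o_3\})$. The assignment $(\{o_1,o_5\},\{o_2,o_6\},\{o_3,o_7\})$ is proportional. Its state at this cut has $a_1=a_2=a_3=1$, $R_1=\{o_1\}$, $R_2=\{o_2\}$ and $R_3=\emptyset$.

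**Proposition 1.** *MPA runs in time $m^{O(n^2)}$.*

*Proof.* There are at most $(m+1)^n$ cuts, at most $(m+1)^{2n}(mn+1)^c$ states, and at most $(m+1)^{3n+5c}$ members of $\mathcal F$. The graph is acyclic, because cuts increase along arcs. It therefore suffices to find, in polynomial time, a heaviest step from $\sigma$ to $\sigma'$ with a given union $A\subseteq\overline{U'}\setminus\overline U$.

First check the following necessary conditions, where $R'=\bigcup_iR_i'$:

- $a_i'\ge a_i$ for all $i$, and $\sum_i(a_i'-a_i)=|A|$;
- $R_i\setminus\underline{U'}=R_i'\cap\overline U$ for all $i$, and $A\setminus\underline{U'}=R'\setminus\overline U$.

Given these, (b) says exactly that each $o\in A\setminus\underline{U'}$ goes to the agent $i$ with $o\in R_i'$. Each inequality in (c) has the form $|A_i\cap T|\ge b_i(T)$, where the integer $b_i(T)$ does not depend on how $A$ is divided. If some $b_i(T)$ exceeds $a_i'-a_i$, there is no step.

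Otherwise, give agent $i$ slots numbered $1,\dots,a_i'-a_i$. Join her slot $k$ to $o\in A$, with weight $w_i(o)$, if (b) allows her to receive $o$ and $o$ lies in every $T$ with $b_i(T)\ge k$. A perfect matching yields a step of the same weight. Conversely, a step yields a perfect matching when each agent fills her slots in order of preference. One maximum-weight perfect matching computation thus suffices. ∎

**Proposition 2.** *Every path from the initial state to a final state yields a proportional assignment whose weight is that of the path.*

*Proof.* The steps on the path use disjoint sets of objects, so together they form an assignment $p$ of the stated weight. For a cut $U$ on the path, the earlier steps allocate objects inside $\overline U$ and the later steps allocate objects outside it. By induction using (a) and (b), every state on the path is the state of $p$ at its cut.

The upper sets of $i$ form a chain. Hence each of them lies between $U_i$ and $U_i'$ for some consecutive cuts $U<U'$ on the path. Now (c) and (4) give (1). ∎

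It remains to show that no largest proportional assignment is missed. This takes two lemmas. Relative to a set $S$, define for each cut $V$
$$\ell(V)=|S\cap\overline V|,\qquad d_i(V)=|S\cap(\overline V\setminus V_i)|=\ell(V)-|S\cap V_i|.$$
Call $V$ *narrow for $S$* if $\sum_id_i(V)\le c$. The cuts $\bot$ and $\top$ are narrow. Each object of $\partial V$ is missing from some $V_i$, so a narrow cut has $|S\cap\partial V|\le c$.

**Lemma 3.** *Let $S$ be feasible, and let $X\subseteq O\setminus S$ consist of $n$ objects. Suppose that every cut $V$ that is narrow for $S$ satisfies $X\subseteq\overline V$ or $X\cap\overline V=\emptyset$. Then $S\cup X$ is feasible.*

*Proof.* We verify (2) for $S'=S\cup X$ and an arbitrary cut $V$.

Suppose that $V$ is narrow for $S$. If $X\cap\overline V=\emptyset$, adding $X$ changes neither side of (2). If $X\subseteq\overline V$, the left side grows by $n$, and each of the $n$ terms on the right grows by at most one.

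Suppose that $V$ is not narrow for $S$. Adding objects cannot decrease any $d_i(V)$. With $L=|S'\cap\overline V|$, we therefore have $\sum_i|S'\cap V_i|\le nL-c-1$. Consequently,
$$\sum_i\left\lceil\frac{|S'\cap V_i|}{n}\right\rceil\le\frac{nL-c-1+n(n-1)}{n}=L+1-\frac1n.$$
The left side is an integer, so it is at most $L$. ∎

**Lemma 4.** *Let $S$ be a feasible set of maximum size. Let $U<U'$ be consecutive in an inclusion-maximal chain of cuts that are narrow for $S$. Then $A=S\cap(\overline{U'}\setminus\overline U)$ belongs to $\mathcal F$.*

*Proof.* Put $t=\ell(U)$ and $t'=\ell(U')$, so that $|A|=t'-t$. If $t'-t\le2c$, take $P=Q=\bot$. From now on assume $t+c<t'-c$.

Call a narrow cut $V$ *low* if $\ell(V)\le t+c$, and *high* if $\ell(V)\ge t'-c$. Thus $U$ is low and $U'$ is high. Every narrow cut is low or high. Indeed, a narrow cut $V$ that is neither would satisfy, for all $i$,
$$|S\cap U_i|\le t<\ell(V)-c\le|S\cap V_i|\le\ell(V)<t'-c\le|S\cap U_i'|.$$
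This implies $U<V<U'$, contrary to the maximality of the chain.

Let $V^-$ be a low cut with the largest value $s=\ell(V^-)$. Let $V^+$ be a high cut with the smallest value $s'=\ell(V^+)$. Define cuts $P$ and $Q$ as follows:

- $P_i$ is the largest upper set of $i$ with $|S\cap P_i|\le s$;
- $Q_i$ is the smallest upper set of $i$ with $|S\cap Q_i|\ge s'-(n-2)$.

Put $J=\underline Q\setminus\overline P$. We bound $|A\mathbin\triangle J|$ in three parts.

*Objects of $J\setminus A$.* If $V$ is low, then $V_i\subseteq P_i$ for all $i$, so $\overline V\subseteq\overline P$. If $V$ is high, then some $i$ has $d_i(V)\le c/n=n-2$. For this $i$ we have $Q_i\subseteq V_i$, so $\underline Q\subseteq\overline V$. Thus $J$ is disjoint from $\overline V$ for every low $V$ and contained in $\overline V$ for every high $V$.

If $J\setminus S$ contained $n$ objects, Lemma 3 would give a larger feasible set. Hence $|J\setminus S|<n$. Taking $V=U$ and $V=U'$ shows that $J\subseteq\overline{U'}\setminus\overline U$. Therefore $|J\setminus A|=|J\setminus S|<n$.

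*Objects of $A\cap\overline P$.* We have $V_i^-\subseteq P_i$ and
$$|S\cap(P_i\setminus V_i^-)|\le s-|S\cap V_i^-|=d_i(V^-).$$
It follows that $|S\cap\overline P|\le s+c\le t+2c$. The set $S\cap\overline P$ includes the $t$ objects of $S\cap\overline U$, none of which is in $A$. Therefore $|A\cap\overline P|\le2c$.

*Objects of $A\setminus\underline Q$.* Let $W=S\cap\overline{V^+}$, so that $|W|=s'$. If $V_i^+\subseteq Q_i$, then $|W\setminus Q_i|\le d_i(V^+)$. Otherwise $S\cap Q_i\subseteq W$, and then $|W\setminus Q_i|\le n-2$. Summing over $i$ gives
$$|W\setminus\underline Q|\le c+n(n-2)=2c.$$
Hence $|S\cap\underline Q|\ge s'-2c\ge t'-3c$. Both $A$ and $S\cap\underline Q$ lie in $S\cap\overline{U'}$, which has $t'$ objects. Therefore $|A\setminus\underline Q|\le3c$.

Every object of $A\setminus J$ is inside $\overline P$ or outside $\underline Q$. Altogether, $|A\mathbin\triangle J|\le5c+n$. ∎

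**Proposition 3.** *MPA returns a proportional assignment of maximum weight, and hence of maximum size.*

*Proof.* Let $p^*$ be a proportional assignment of maximum weight. One exists, since the empty assignment is proportional. Then $S=S(p^*)$ is a feasible set of maximum size. Take an inclusion-maximal chain of cuts that are narrow for $S$. It runs from $\bot$ to $\top$. Each of its cuts $U$ has $|S\cap\partial U|\le c$, so the state of $p^*$ at $U$ is a vertex of the graph.

For consecutive cuts $U<U'$, put $A_i=p^*(i)\cap(\overline{U'}\setminus\overline U)$. These sets satisfy (a) and (b) by the definition of the two states, and (c) by (1) and (4). Their union is in $\mathcal F$ by Lemma 4. So they form a step, and the corresponding arc has at least their weight.

Hence there is a path from the initial state to a final state of weight at least $w(p^*)$. Proposition 2 completes the proof. ∎

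**Proposition 4.** *No proportional assignment Pareto dominates the MPA outcome, and the outcome is LPO.*

*Proof.* If $q$ Pareto dominates $p$, then every term on the right of (3) is at least as large for $q$ as for $p$, and one is larger. By Proposition 3, no such $q$ is proportional when $p$ is the MPA outcome. Lemma 1 gives LPO. ∎

## 5 BAL: Blockwise AL for two agents

We now prove the last sentence of Theorem 1. Let $\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_b=O$ be the sets that are upper sets of both agents. Call the differences $C_j\setminus C_{j-1}$ *blocks*. Both agents strictly prefer the objects of an earlier block to those of a later one.

The algorithm handles each block $B$ separately. An object of $B$ is *available* until it is picked. When an agent *picks*, she takes one of her best available objects, choosing among them one that the other agent likes least. Remaining ties are broken by index.

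A round consists of one pick by each agent. Suppose that $i$ would pick $x$ first and $-i$ would then pick $y$. With $p$ denoting the assignment before the round, this order *fails* if $-i$ strictly prefers every object of $(p(i)\cap B)\cup\{x\}$ to $y$.

> **Algorithm 2 (BAL)**
>
> 1. Compute the blocks.
> 2. In each block $B$, play $\lfloor|B|/2\rfloor$ rounds, each in an order that does not fail.

**Proposition 5.** *BAL is well defined, runs in $O(m)$ time, and returns an EF assignment of maximum size.*

*Proof.* Consider a round in block $B=C_j\setminus C_{j-1}$. Let $D$ be the set of objects of $B$ picked so far, $k$ by each agent. Each agent weakly prefers her earlier picks to all available objects.

*Some order does not fail.* Suppose that the order with $i$ first fails. Then $\{o\in B:o\succ_{-i}y\}=D\cup\{x\}$. In particular, $x$ is the unique best available object of $-i$, so $x$ is also the first pick in the other order. If both orders failed, $C_{j-1}\cup D\cup\{x\}$ would be an upper set of both agents strictly between $C_{j-1}$ and $C_j$. No such set exists.

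*Envy-freeness.* We show that a round that does not fail preserves EF within $B$. Every upper set of $i$ that contains $y$ contains $x$, so her inequalities persist. For an upper set $T$ of $-i$, only the case $x\in T$, $y\notin T$ needs attention. Here $T$ contains all $k$ earlier picks of $-i$. As the order does not fail, $T$ misses one of the $k+1$ objects of $i$. So the inequality holds. A union of EF assignments on disjoint sets is EF, so the outcome is EF.

*Size.* An EF assignment gives the agents equally many objects from each $C_j$, and hence from each block. Each agent therefore gets at most $\lfloor|B|/2\rfloor$ objects from $B$, and BAL attains this bound.

*Time.* Use radix sort to order each agent's objects by her own classes from best to worst, then by the other agent's classes from worst to best, and then by index. The first $u$ positions form a common upper set exactly when both lists have a class boundary there and their first $u$ objects agree. A single scan finds these positions, by recording the largest position in the second list of any object seen in the first.

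Store each block's available objects in two doubly linked lists with cross pointers. For each agent, also store her worst class that contains an object picked by the other agent in this block. Testing an order and making a pick then take constant time. ∎

**Proposition 6.** *No EF assignment Pareto dominates the BAL outcome $p$, and $p$ is LPO.*

*Proof.* Let $q$ be an EF assignment that weakly dominates $p$. Then $q$ has maximum size, so it gives each agent exactly $\lfloor|B|/2\rfloor$ objects of each block $B$. It follows that $q$ weakly dominates $p$ within each block.

Fix a block and go through the picks of BAL in order. We modify $q$ to agree with each pick, keeping the bundle sizes and leaving both agents weakly better off. Suppose that $q$ agrees with all earlier picks, that $i$ now picks $x$, and that $x\notin q(i)$.

Removing her earlier picks from $q(i)\cap B$ and $p(i)\cap B$ preserves the SD comparison. So what remains of $q(i)\cap B$ contains some $x'\succsim_i x$. This object was available, since $q$ agrees with the earlier picks of both agents. The picking rule gives $x'\sim_i x$ and $x'\succsim_{-i}x$. Give $x$ to $i$ in place of $x'$. Give $x'$ to $-i$ if she held $x$, and otherwise leave $x'$ unallocated. Both agents are weakly better off.

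After all picks in all blocks, $q$ has become $p$. Thus $p$ weakly dominates the original $q$, which therefore does not Pareto dominate $p$. Lemma 1 gives LPO. ∎

Propositions 1–6 prove Theorem 1.

## 6 Discussion

MPA is polynomial for each fixed number of agents, but its exponent grows with $n$. We close by showing that, under ETH, nearly this much growth is needed to find the maximum size.

An instance of *2-CSP* has variables with values in $\{1,\dots,z\}$ and $k$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. Deciding satisfiability is W[1]-hard in $k$, since the problem includes Clique. Unless ETH fails, it cannot be done in time $f(k)\,z^{o(k/\log k)}$ for any computable $f$ (Marx 2010; see Karthik, Marx, Pilipczuk and Souza 2024, Theorem 1.4).

**Theorem 2.** *Even for strict preferences, deciding whether there is a proportional assignment of at least a given size is W[1]-hard with parameter $n$. Unless ETH fails, it cannot be decided in time $f(n)\,m^{o(n^2/\log n)}$ for any computable $f$.*

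*Proof.* We reduce from 2-CSP, assuming that every constraint allows some pair.

*Tests.* For each constraint $e$, create a set $H_e$ of objects, one per allowed pair. For each variable, list the constraints that contain it and *link* consecutive ones. There are $\lambda\le2k$ links.

A link between $e$ and $e'$ gives two *tests*. In the first, the *value* of an object of $H_e\cup H_{e'}$ is the value $v$ that it gives to the linking variable. In the second, its value is $z+1-v$. When one object is chosen from each $H_e$, the *score* of a test is the smaller value of its two chosen objects. If these objects give the linking variable the values $v$ and $v'$, the two tests of the link score $z+1-|v-v'|$ in total. Hence the total score is at most $(z+1)\lambda$, and this bound can be attained exactly when the instance is satisfiable.

*Agents.* Let $r=\lceil\sqrt k\rceil$. There are at most $4k$ tests, and each constraint takes part in at most eight. Greedy colouring splits the tests into 15 classes such that tests in one class share no constraint. Split the classes into *groups* of at most $r$ tests, using at most $4r+15$ groups in all.

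Take $n=10r+40$ agents. Agent 1 is the *selector*, each group has its own *tester*, and the remaining $\pi\ge6r+24$ agents are *plain*. Note that
$$2\pi>n+1,\qquad \pi-1>2r.$$
Fix an order of the tests. For a test $\theta$, let $\rho_\theta$ be two plus twice the number of later tests in its group. Then $\rho_\theta\le2r$.

*Objects and preferences.* The objects form a sequence of *segments*. Initially, every agent ranks earlier segments above later ones.

- First comes a *selection segment* $F_e\cup H_e$ for each constraint $e$, where $F_e=\{f_{e,i}:i\ne1\}$. Fix an order of this segment with $F_e$ above $H_e$. Agent $i\ne1$ ranks $f_{e,i}$ first and otherwise follows this order. The selector ranks $H_e$ above $F_e$.
- Then, for each test $\theta$ in order, come *test segments* $G_{\theta,1},\dots,G_{\theta,z}$. Each has $n$ objects, one designated for each agent. The tester of $\theta$ ranks first the objects designated for $\rho_\theta$ of the plain agents, and then her own. Every other agent ranks her designated object first.

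Unspecified comparisons are arbitrary but strict. Finally, for each test $\theta$ on constraints $e,e'$, its tester *moves* every object of $H_e\cup H_{e'}$ with value $v$ down to just after $G_{\theta,v}$. No tester moves an object twice, since her tests share no constraint.

We claim that a proportional assignment of size at least $n(k+(z+1)\lambda)$ exists if and only if the instance is satisfiable.

*From a solution to an assignment.* Choose the object of each $H_e$ that agrees with the solution and give it to the selector. Give $f_{e,i}$ to agent $i$. For each test $\theta$ and each $\tau$ up to its score, give the objects of $G_{\theta,\tau}$ to their designated agents. This assignment has the required size.

Consider the object that an agent receives from the $(t+1)$-st segment used. She has not moved this object. Unless the segment belongs to one of her tests, at most $nt$ allocated objects precede it in her list. If the segment belongs to her test $\theta$, then $\rho_\theta$ objects of the segment also precede it, but she has moved $\rho_\theta$ earlier allocated objects below the segment. In both cases, the object is among her best $nt+1$ allocated objects. This implies (1).

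*From an assignment to a solution.* Let $p$ be proportional. Call a segment *used* if it meets $S(p)$. We prove the following by induction along the segments.

- A used segment gives exactly one object to each agent.
- A used selection segment contributes exactly one object of $H_e$.
- If $G_{\theta,\tau}$ is used and $\theta$ is a test on $e,e'$, then each of $H_e$ and $H_{e'}$ contains an allocated object of value at least $\tau$ in $\theta$.

Let $Y\ne\emptyset$ be the set of allocated objects in the current segment, and suppose that $t$ earlier segments are used. Let $Y_i$ consist of the objects of $Y$ that $i$ has not moved. Let $\delta_i$ count the allocated objects of earlier segments that $i$ has moved below the current segment. By induction $\delta_i\le2r$. If $i$ is not a tester, then $\delta_i=0$ and $Y_i=Y$.

The upper set of $i$ that ends with her $u$-th best object of $Y_i$ contains $nt-\delta_i+u$ allocated objects. She holds only $t$ objects from earlier segments. By (1), for $1\le u\le|Y_i|$,
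$$\text{agent $i$ holds at least $\lceil(u-\delta_i)/n\rceil$ of her best $u$ objects of $Y_i$.}\tag{5}$$
In particular, the selector and each plain agent hold their best object of $Y$.

Suppose that the segment is $F_e\cup H_e$. If $|Y|>n$, all plain agents have the same set of $n+1$ best objects in $Y$, because $|F_e|=n-1$. By (5), each holds two of them, contradicting $2\pi>n+1$. So $|Y|\le n$.

All plain agents $i$ with $f_{e,i}\notin Y$ have the same best object in $Y$, so there is at most one such agent. Hence $|Y\cap F_e|\ge\pi-1>2r$. Applying (5) with $u=\delta_i+1$ shows that every $i\ne1$ holds an object of $F_e$. The selector also holds an object of $Y$. Thus $Y$ consists of $F_e$ and one object of $H_e$, and each agent holds exactly one object of $Y$.

Suppose instead that the segment is $G_{\theta,\tau}$. Then $Y_i=Y$ for all $i$, and $|Y|\ge\pi>2r$. By (5), every agent $i$ holds one of her best $\delta_i+1$ objects of $Y$. So $Y=G_{\theta,\tau}$, and each agent holds exactly one of its objects.

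The plain agents hold their designated objects. The tester $j$ of $\theta$ therefore holds none of her best $\rho_\theta$ objects of $Y$, which forces $\delta_j\ge\rho_\theta$. Her earlier tests contribute nothing to $\delta_j$, and her later tests contribute at most $\rho_\theta-2$. Hence each of the two constraints of $\theta$ supplies an allocated object of value at least $\tau$. This completes the induction.

Choose from each $H_e$ its allocated object if there is one, and an arbitrary object otherwise. The number of used segments of each test is at most its score. Thus $|S(p)|/n$ is at most $k$ plus the total score. Reaching the required size forces a total score of $(z+1)\lambda$, so the instance is satisfiable.

*Parameters.* The construction takes polynomial time, with $n=\Theta(\sqrt k)$ and $m\le k(n+z^2)+4kzn$. This proves W[1]-hardness. An algorithm with running time $f(n)\,m^{o(n^2/\log n)}$ would solve 2-CSP in time $f'(k)\,z^{o(k/\log k)}$ for a computable $f'$. ∎

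Theorems 1 and 2 leave a logarithmic gap in the exponent. The lower bound concerns maximum size. We do not know whether the other guarantees of Theorem 1 can be achieved for weak preferences in time $f(n)\,m^{O(1)}$.
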